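# Strong formulations for low-diameter clusters need nearly cubic size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cut-like formulation of Salemi and Buchanan models $k$-clubs with one variable per vertex and exponentially many inequalities. Under hop-based distances, an all-pairs flow formulation of size $O(kn^2m)$ is at least as strong, while weaker formulations have size $O(knm)$. We show that, on sparse graphs, the extra factor of $n$ is essentially unavoidable in the worst case. For every $\varepsilon\in(0,1)$, all large $n$, and $4\le k\le n^{1-\varepsilon}$, we construct a graph with $n$ vertices and at most $2n$ edges with the following property. Every linear relaxation of its $k$-club polytope with at most $n^{3-\varepsilon}$ inequalities violates some cut-like inequality by more than $1-\varepsilon$, whatever auxiliary variables it uses. The largest possible violation is 1. For fixed $k\ge4$, the worst-case size needed to match the cut-like formulation on connected graphs with $m$ edges is therefore $m^{3-o(1)}$. For $k\le3$, size $O(m^2)$ suffices, but we prove the same $n^{3-\varepsilon}$ lower bound for $k=3$ when the number of edges is unrestricted. No complexity assumption is used.

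**Keywords:** $k$-club; extended formulation; length-bounded cut; nonnegative rank; lower bound

## 1 Introduction

A common model of a tightly knit cluster in a network is the $k$-club, a vertex subset that induces a subgraph of diameter at most $k$. Integer programs for $k$-clubs use a binary variable $x_v$ for each vertex $v$. They differ in how they keep the selected vertices close together.

Salemi and Buchanan (2020) do this with separators. Throughout this paper, distances are measured in hops.

**Definition 1** (Length-$k$ $a,b$-separator)**.** *For nonadjacent vertices $a,b$ of $G=(V,E)$, a set $S\subseteq V\setminus\{a,b\}$ is a length-$k$ $a,b$-separator if it meets every $a,b$-path with at most $k$ edges.*

Writing $x(S)=\sum_{v\in S}x_v$, their *cut-like* formulation imposes

$$x_a+x_b\le 1+x(S) \tag{1}$$

for all such triples $(a,b,S)$. It performs very well, but its inequalities must be generated on the fly. Salemi and Buchanan observe that its LP relaxation has a polynomial-size extended formulation when $k\in\{3,4\}$, which they set aside as too large to use. It requires one flow problem for each pair of nonadjacent vertices.

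Much smaller formulations exist. On a connected graph with $n$ vertices and $m$ edges, the recursive formulation of Veremyev and Boginski (2012), as presented by Salemi and Buchanan, has $O(knm)$ constraints. The path-like formulation of Salemi and Buchanan has $O(nm)$ constraints when $k=4$. Could a formulation of similar size be as strong as the cut-like one? There is some reason for hope, since size $O(nm)$ does suffice when the diameter bound is replaced by connectivity.

We show that the answer is no. Already for $k=4$ and $m\le2n$, there are graphs on which every LP relaxation of size at most $n^{3-\varepsilon}$ has a feasible point with

$$x_a>1-\varepsilon,\qquad x_b>1-\varepsilon,\qquad x(S)<\varepsilon$$

for some length-$k$ $a,b$-separator $S$. At size $O(n^3)$, all of the inequalities (1) can be enforced exactly on these graphs.

### 1.1 Preliminaries

A *relaxation* for the $k$-clubs of $G$ is a system of linear equations and inequalities in variables $(x,y)$ whose projection onto $x$ lies in $[0,1]^V$ and contains the characteristic vector $x^K$ of every $k$-club $K$. Its *size* is its number of inequalities. Auxiliary variables and equations are not counted, and the system may depend on $G$ and $k$ in any way.

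The *violation* of a relaxation is the maximum of $x_a+x_b-1-x(S)$ over its feasible points and all triples in (1). It is always at most 1. A relaxation is *strong* if it implies every inequality (1). A strong relaxation may be strictly stronger than the cut-like one.

We write $[t]=\{1,\dots,t\}$. The nonnegative rank $\operatorname{rank}_+(M)$ is the least number of nonnegative rank-one matrices that sum to $M$.

**Lemma 1** (essentially due to Yannakakis (1991), cf. Braun et al. (2015))**.** *If some relaxation of size $r$ has violation at most $1-\varepsilon$, then the matrix with entries*

$$|K\cap S|+2-\varepsilon-x^K_a-x^K_b, \tag{2}$$

*indexed by $k$-clubs $K$ and triples $(a,b,S)$, has nonnegative rank at most $r+1$.*

*Proof.* The affine function $x(S)+2-\varepsilon-x_a-x_b$ is nonnegative on the relaxation. By Farkas' lemma, it agrees there with a nonnegative combination of the constant 1 and the $r$ slacks. Evaluate this identity at one feasible point $(x^K,y^K)$ for each $K$. □

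We also use Markov's inequality for polynomials in the following form. If a polynomial of degree at most $d$ takes values in $[0,H]$ on an interval of length $L$, then its derivative has absolute value at most $d^2H/L$ on that interval.

### 1.2 Related Work

Almeida and Carvalho (2012) introduced the case $k=3$ of (1), and later gave it an extended formulation of size $O(n^4)$ (Almeida and Carvalho, 2014). The extended formulations of Salemi and Buchanan (2020) come from applying the technique of Martin (1991) to min-cut separation. We know of no previous superquadratic lower bound for strong relaxations under hop-based distances. Lower bounds for the $k$-club polytope itself do not apply, because a strong relaxation need not be integral.

Determining the exponent of a polynomial-size formulation is often difficult. For the spanning tree polytope, the first superquadratic lower bound is recent (Pelleriti and Pokutta, 2026), and a later version of that preprint reports a near-cubic bound. On the algorithmic side, Krauthgamer and Trabelsi (2018) show that all-pairs maximum flow in sparse capacitated digraphs needs nearly cubic time under the strong exponential time hypothesis.

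Our proof transfers a lower bound for a function of a few bits to a lower bound on nonnegative rank. This strategy was developed by Chan et al. (2016), Göös et al. (2016), and Kothari et al. (2017). Their theorems lose a constant factor in the exponent, which we cannot afford when distinguishing $n^2$ from $n^3$.

We borrow several standard tools:

- the partition of a large set into nearly uniform pieces, from that literature and from Göös et al. (2020);
- the hyperplane separation argument used by Rothvoss (2017);
- low-degree polynomials as set systems with small overlaps, as in Nisan and Wigderson (1994);
- symmetrization followed by Markov's inequality, as in Nisan and Szegedy (1994).

### 1.3 Our Contributions

In Section 2, we record upper bounds that follow from standard flow models. Connected graphs have strong relaxations of size $O(kn^2m)$ in general, $O(m^2)$ when $k\le3$, and $O(nm)$ when $k\ge n-1$.

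In Section 3, we prove a transfer theorem that loses only logarithmic factors.

In Section 4, we prove that violation at most $1-\varepsilon$ can require size greater than $n^{3-\varepsilon}$ for large $n$. This holds on graphs with at most $2n$ edges when $4\le k\le n^{1-\varepsilon}$ (Theorem 2), and on denser graphs when $k=3$ (Theorem 3). For each fixed $k\ge4$, it determines the worst-case exponent as a function of the number of edges (Corollary 1).

We conclude in Section 5 with the gap that remains for dense graphs.

## 2 Flow Formulations

In this section, we give the upper bounds against which the lower bounds should be compared. The first uses hop-indexed flows (Gouveia, 1998), and the last uses rooted flows (Wong, 1984). We claim no novelty for these constructions.

**Proposition 1.** *Let $G$ be connected and $k\ge2$. There is a strong relaxation of size*

1. *$O(kn^2m)$ for every $k$;*
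2. *$O(m^2)$ if $k\le3$;*
3. *$O(nm)$ if $k\ge n-1$.*

*Proof.* Each relaxation includes the bounds $0\le x\le1$.

For the first claim, fix nonadjacent $a,b$. Make copies $(v,0),\dots,(v,k)$ of each vertex. Add an arc from $(u,i-1)$ to $(v,i)$ whenever $uv\in E$, $u\ne b$ and $v\ne a$. Require a flow of value at least $x_a+x_b-1$ from the copies of $a$ to the copies of $b$, in which at most $x_v$ units in total enter the copies of any other vertex $v$.

A $k$-club containing $a$ and $b$ can use one short path, and any other $k$-club can use the zero flow. Any feasible flow decomposes into $a,b$-walks with at most $k$ edges. Each of them meets every length-$k$ $a,b$-separator $S$, so the flow value is at most $x(S)$. Each pair needs $O(km)$ inequalities.

For the second claim, write the same flows with one variable per path. A path with two or three edges is determined by its first and last oriented edges, so there are $O(m^2)$ variables in total. The pair $a,b$ needs capacity constraints only at the neighbors of $a$ and $b$, which gives $O(nm)$ such constraints in total.

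For the third claim, the $k$-clubs are the connected sets. Use variables $r_v\ge0$ for the vertices and $y_{uv}\ge0$ for the oriented edges. Impose $r(V)\le1$ and $r_v+\sum_u y_{uv}=x_v$. For each vertex $a$, require a flow of value $x_a$ into $a$, with supplies at most $r$ and arc capacities $y$. A connected set satisfies this system by using a spanning arborescence.

Now let $S$ separate $a$ from $b$, and let $C$ be the component of $G-S$ containing $a$. Add the cut bounds for $C\cup S\ni a$ and $V\setminus C\ni b$. The arcs entering these two sets are distinct and all end in $S$. Hence

$$x_a+x_b\le r(V)+r(S)+\sum_{v\in S}\sum_u y_{uv}\le1+x(S).\qquad\square$$

## 3 A Transfer Theorem

In this section, we reduce cubic lower bounds on nonnegative rank to a question about a function of finitely many bits.

Let $\Gamma=\{1,2\}^2$ be a grid with four *cells*, two rows and two columns. Consider a finite set $I$ of bits, partitioned into six *groups*. The groups are named $\mathsf A$, $\mathsf B$, and $\ell$ for $\ell\in\Gamma$. Fix a positive integer $\kappa$.

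**Definition 2** (Narrow term)**.** *A term is the indicator function of a subcube of $\{0,1\}^I$. It reads a group if it fixes at least $\kappa$ bits of that group. It is narrow if it reads at most two groups. A function $f:\{0,1\}^I\to\mathbb R_{\ge0}$ is wide if it is not a nonnegative combination of narrow terms.*

We associate a matrix with $f$. Let $q\ge\max\{|I|,\kappa\}$ be prime. Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree less than $\kappa$, and put $N=|\mathcal P|=q^\kappa$. Assign distinct elements of $\mathbb F_q$ to the bits, and write $p[z]$ for the value of $p\in\mathcal P$ at the element assigned to bit $z$.

Each group $o$ has a *pointer* $p_o\in\mathcal P$, and each bit $z$ has a *table* $T[z]:\mathbb F_q\to\{0,1\}$. They are divided between two inputs.

- A *club input* consists of the four pointers $p_\ell$ and the tables of the bits in groups $\mathsf A$ and $\mathsf B$.
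- A *separator input* consists of the pointers $p_{\mathsf A},p_{\mathsf B}$ and the tables of the bits in the four groups $\ell$.

A pair of inputs gives bit $z$ of group $o$ the value $T[z](p_o[z])$. We call the resulting element of $\{0,1\}^I$ the *pattern*. The matrix $M_q(f)$ is indexed by club inputs and separator inputs, and each entry is the value of $f$ at the pattern. Note that the pointer and the tables of a group always belong to opposite inputs.

**Lemma 2** (cf. Göös et al. (2020))**.** *Let $\delta>0$, $0<\tau<1$ and $\mathcal T\subseteq\{0,1\}^\Omega$. Then $\mathcal T$ can be partitioned into a remainder of density less than $\tau$ and pieces with the following property. The members of each piece agree on a set $J$ of at most $\log(1/\tau)/\log(1+\delta)$ positions, and any assignment to $j$ positions outside $J$ occurs in at most a $((1+\delta)/2)^j$ fraction of the piece.*

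*Proof.* While the current set has density at least $\tau$, choose a partial assignment, with domain $J$, that maximizes

$$(\text{fraction of the current set that extends it})\cdot(2/(1+\delta))^{|J|}.$$

Remove its extensions as one piece. The maximum is at least 1, by the empty assignment, and the fraction is at most $2^{-|J|}/\tau$. Thus $(1+\delta)^{|J|}\le1/\tau$. The bound for positions outside $J$ follows from maximality. □

**Theorem 1.** *If $f$ is wide, then there is a constant $c=c(f,\kappa)>0$ such that, for all large primes $q$,*

$$\operatorname{rank}_+M_q(f)\ge \frac{cN^3}{(\log N)^{3\kappa}}.$$

*Proof.* Choose the two inputs independently and uniformly. The pattern is then uniform, and we regard functions of the pattern as random variables.

Since $f$ is wide, Farkas' lemma gives a function $W:\{0,1\}^I\to[-1,1]$ such that $\mathbb E[W\chi]\ge0$ for every narrow term $\chi$, while $\mathbb E[Wf]=-\gamma<0$. Let $F=\max f$. Choose $\delta>0$ so small that

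$$\delta_1:=2\big((1+\delta)^{|I|}-1\big)\quad\text{satisfies}\quad(\delta_1+6\delta)F\le\gamma/2.$$

None of these choices depends on $q$. Put

$$L=\Big(\frac{3\log N}{\log(1+\delta)}\Big)^{\kappa},\qquad \zeta=\frac{2}{N^3}+20\Big(\frac{L}{\delta N}\Big)^3.$$

A *rectangle* is the product of a set of club inputs and a set of separator inputs. We claim that every rectangle $R$ satisfies

$$\mathbb E[W\mathbf 1_R]\ge-(\delta_1+6\delta)\Pr[R]-\zeta. \tag{3}$$

On each side of $R$, and for each choice of that side's pointers, apply Lemma 2 with $\tau=N^{-3}$ to the corresponding set of tuples of tables. Discarding the remainders leaves a rectangle $R'$ with $\Pr[R\setminus R']\le2N^{-3}$. If $R'$ is empty, then (3) follows. Otherwise, $R'$ is partitioned into *boxes*, each the product of two pieces.

Within a box, all six pointers are fixed, so the bits are looked up at fixed, distinct table positions. The bits whose positions lie in the sets $J$ of the two pieces are constant on the box. They define a term $\chi$.

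By Lemma 2 and the independence of the two sides, the distribution of the pattern on the box is pointwise at most $(1+\delta)^{|I|}$ times the uniform distribution on the subcube of $\chi$. The two distributions are therefore within $\ell_1$-distance $\delta_1$. If $\chi$ is narrow, then

$$\mathbb E[W\mid\text{box}]\ge-\delta_1. \tag{4}$$

We next bound the probability of the other boxes. Consider a piece on the side that holds the tables of group $o$. Say that this piece *lists* $p\in\mathcal P$ for $o$ if, for at least $\kappa$ bits $z$ of the group, position $p[z]$ of table $T[z]$ lies in $J$. Any $\kappa$ such positions determine $p$ by interpolation. So the piece lists at most $|J|^\kappa\le L$ polynomials for $o$. If the term of a box reads $o$, then $p_o$ is listed.

Call $p$ *popular* for $o$ if $\Pr[p_o=p\mid R']>\delta/L$. Each group has at most $L/\delta$ popular polynomials. Since $R'$ is a rectangle, $p_o$ is independent of its list conditional on $R'$. Hence

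$$\Pr[p_o\text{ is listed and not popular}\mid R']\le\delta.$$

In a box whose term is not narrow, either some pointer is listed and not popular, or three pointers are popular. Without conditioning, the six pointers are independent and uniform. These boxes therefore have total probability at most

$$6\delta\Pr[R']+\binom63\Big(\frac{L}{\delta N}\Big)^3.$$

Together with (4) and $|W|\le1$, this proves (3).

Now suppose that $M_q(f)$ is a sum of $r$ nonnegative rank-one matrices $gh^{\mathsf T}$. Each has entries at most $F$, so we may scale its factors to satisfy $g\le1$ and $h\le F$. Then $gh^{\mathsf T}$ is the integral, over $(s,s')\in[0,1]\times[0,F]$, of the indicator of the rectangle $\{g>s\}\times\{h>s'\}$. Integrating (3) and summing over the $r$ matrices gives

$$-\gamma=\mathbb E[Wf]\ge-(\delta_1+6\delta)\,\mathbb E[f]-rF\zeta\ge-\gamma/2-rF\zeta.$$

Thus $r\ge\gamma/(2F\zeta)$, which is the stated bound. □

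## 4 The Lower Bounds

In this section, we construct graphs for which the matrix (2) contains $M_q(f)$, up to repeated rows and columns, for a wide function $f$.

Both constructions use the same idea. Inside the club, each selected vertex $a$ reaches both cells in a row of $\Gamma$, and each selected vertex $b$ reaches both cells in a column. They are joined through the cell where the row and column meet. This reasoning involves $a$, $b$, and the club's choice within that cell, and each of the three has $N$ possibilities. We will show that terms that read only two groups cannot replace it.

Throughout, fix $\varepsilon\in(0,1)$ and put $\kappa=\lceil6/\varepsilon\rceil$. For an integer $t$ chosen later, group $\mathsf A$ has bits $u_{\ell c}$ and group $\mathsf B$ has bits $u'_{\ell c}$, where $\ell\in\Gamma$ and $c\in[t]$. Write $u_\ell=(u_{\ell c})_{c\in[t]}$, and similarly for other bits.

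Let $\operatorname{row}(u)$ be 1 if $u_\ell\ne0$ for both cells $\ell$ of some row, and 0 otherwise. Define $\operatorname{col}(u')$ in the same way using columns.

### 4.1 Layered Graphs

Let $k\ge3$. Start with a graph that has layers $V_0,\dots,V_k$ and edges only between consecutive layers. A path with exactly one vertex in each layer, and no other vertices, is *direct*. Add a new path $d_1,\dots,d_k$, called the *spine*, and join $d_i$ to all of $V_{i-1}\cup V_i$. Finally, attach any number of leaves to $d_1$. The resulting graph is connected.

**Lemma 3.** *In such a graph, the following hold.*

1. *If $a\in V_0$, $b\in V_k$, and $S\subseteq V_1\cup\dots\cup V_{k-1}$ meets every direct $a,b$-path, then $S$ is a length-$k$ $a,b$-separator.*
2. *Let $K$ consist of the spine and some vertices of the layers. If every $a\in K\cap V_0$ and $b\in K\cap V_k$ are joined by a direct path within $K$, then $K$ is a $k$-club.*

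*Proof.* Give the vertices of $V_i$ height $i$, and give $d_i$ height $i-\frac12$. An $a,b$-path avoids the added leaves, and each of its edges changes the height by at most 1. If it has at most $k$ edges, then each must increase the height by exactly 1, so the path is direct. This proves the first claim.

Using the spine, two vertices of the same layer are within distance 2. Vertices of $V_i$ and $V_j$ with $i<j$ are within distance $j-i+1$. A spine vertex is within distance $k$ of every vertex of $K$. The only pairs left are those in $V_0\times V_k$, which are covered by the hypothesis. □

### 4.2 The case $k\ge4$

Here group $\ell$ has bits $w_{\ell c}$ and $w'_{\ell c}$ for $c\in[t]$. Define

$$f=\sum_{\ell,c}\big(u_{\ell c}(1-w_{\ell c})+u'_{\ell c}(1-w'_{\ell c})\big)+\sum_\ell\mathbf 1[w_\ell\ne0\text{ and }w'_\ell\ne0]+2-\varepsilon-\operatorname{row}(u)-\operatorname{col}(u'). \tag{5}$$

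This function is nonnegative. Indeed, if $\operatorname{row}(u)=\operatorname{col}(u')=1$, then the cell common to the row and the column contributes at least 1 to the sums.

**Lemma 4.** *The function (5) is wide when $t$ is large enough.*

*Proof.* Suppose it is not. Then $f=\sum_D g_D$, where $D$ ranges over the 15 pairs of groups, and $g_D$ is a nonnegative combination of terms that read no group outside $D$.

*Symmetrization.* Let $\theta$ consist of 16 parameters satisfying

$$0\le\xi_\ell\le\eta_\ell\le1,\qquad0\le\xi'_\ell\le\eta'_\ell\le1\qquad(\ell\in\Gamma).$$

We say that the $\xi_\ell$ belong to group $\mathsf A$, the $\xi'_\ell$ belong to group $\mathsf B$, and $\eta_\ell,\eta'_\ell$ belong to group $\ell$.

Let each pair $(u_{\ell c},w_{\ell c})$ equal $(1,1)$, $(0,1)$ or $(0,0)$ with probabilities $\xi_\ell$, $\eta_\ell-\xi_\ell$ and $1-\eta_\ell$. Draw the primed pairs in the same way from the primed parameters, with all pairs independent. Put $G_D(\theta)=\mathbb E_\theta[g_D]$ and $\Phi(\theta)=\mathbb E_\theta[f]$. The first sum in (5) vanishes under this distribution, so

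$$0\le G_D\le\Phi\le6.$$

The expectation of a term is a product of affine factors, one for each pair of bits. The factor for $(u_{\ell c},w_{\ell c})$ involves $\xi_\ell$ only if the term fixes $u_{\ell c}$, and involves $\eta_\ell$ only if it fixes $w_{\ell c}$. The same holds for primed pairs. Thus $G_D$ has degree less than $\kappa$ in every parameter that belongs to a group outside $D$.

*Insensitivity.* Let $\rho=\varepsilon/(20000\kappa^2)$. For $X\subseteq Y\subseteq\Gamma$ and $X'\subseteq Y'\subseteq\Gamma$, define the *standard point* $(X,Y,X',Y')$ by

$$\xi=\rho^2\mathbf 1_X,\qquad\eta=\rho\mathbf 1_Y,\qquad\xi'=\rho^2\mathbf 1_{X'},\qquad\eta'=\rho\mathbf 1_{Y'}.$$

We claim that if two standard points agree on all parameters belonging to groups in $D$, then their values of $G_D$ differ by at most $192\kappa^2\rho$.

Modify each point one parameter at a time. First, for each cell $\ell\notin D$, raise $\eta_\ell$ and $\eta'_\ell$ to $\rho$. Whenever $\eta_\ell$ changes, we have $\xi_\ell=0$, so $G_D$ lies in $[0,6]$ for all $\eta_\ell\in[0,1]$. By Markov's inequality, the step changes $G_D$ by at most $6\kappa^2\rho$. The same holds for $\eta'_\ell$.

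Next, if $\mathsf A\notin D$, lower every $\xi_\ell$ to 0. Whenever $\xi_\ell$ changes, we have $\eta_\ell=\rho$, so $G_D$ lies in $[0,6]$ for all $\xi_\ell\in[0,\rho]$. The step changes $G_D$ by at most $(6\kappa^2/\rho)\rho^2=6\kappa^2\rho$. If $\mathsf B\notin D$, treat the $\xi'_\ell$ in the same way.

Both points reach the same final point in at most 16 steps each. This proves the claim.

*A separating functional.* For a row $\alpha$ and a column $\beta$ of $\Gamma$, consider the following seven standard points. The last column is read directly from (5).

| Point | $(X,Y,X',Y')$ | Sign | $\lim_{t\to\infty}\Phi$ |
|---|---|---|---|
| $\theta_1$ | $(\alpha,\ \alpha,\ \emptyset,\ \Gamma\setminus\alpha)$ | $+$ | $1-\varepsilon$ |
| $\theta_2$ | $(\emptyset,\ \alpha,\ \emptyset,\ \Gamma\setminus\alpha)$ | $-$ | $2-\varepsilon$ |
| $\theta_3$ | $(\emptyset,\ \Gamma\setminus\beta,\ \beta,\ \beta)$ | $+$ | $1-\varepsilon$ |
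| $\theta_4$ | $(\alpha,\ \Gamma,\ \beta,\ \Gamma)$ | $+$ | $4-\varepsilon$ |
| $\theta_5$ | $(\alpha,\ \Gamma,\ \emptyset,\ \Gamma)$ | $-$ | $5-\varepsilon$ |
| $\theta_6$ | $(\emptyset,\ \Gamma,\ \beta,\ \Gamma)$ | $-$ | $5-\varepsilon$ |
| $\theta_7$ | $(\emptyset,\ \Gamma,\ \emptyset,\ \Gamma)$ | $+$ | $6-\varepsilon$ |

For a function $G$ of $\theta$, let $\Lambda(G)$ be its signed sum over these points, averaged over $\alpha$ and $\beta$. The table shows that $\Lambda(\Phi)\to-\varepsilon$. Take $t$ large enough that $\Lambda(\Phi)<-\varepsilon/2$.

For each $D$, we match the three negative points with distinct positive points that agree with them on the parameters belonging to $D$.

- If $\mathsf A\notin D$, use the pairs $(\theta_2,\theta_1)$, $(\theta_5,\theta_7)$ and $(\theta_6,\theta_4)$.
- If $D=\{\mathsf A,\mathsf B\}$, use $(\theta_2,\theta_7)$, $(\theta_5,\theta_1)$ and $(\theta_6,\theta_3)$.
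- If $D=\{\mathsf A,\ell\}$, use $(\theta_5,\theta_4)$ and $(\theta_6,\theta_7)$. Match $\theta_2$ for the row $\alpha$ with $\theta_3$ for the column $\beta$ such that exactly one of $\alpha,\beta$ contains $\ell$. This is a bijection between rows and columns, so it respects the averaging.

The unmatched positive point contributes a nonnegative amount. By the claim, $\Lambda(G_D)\ge-576\kappa^2\rho$. Summing over $D$ gives

$$\Lambda(\Phi)\ge-8640\kappa^2\rho>-\varepsilon/2,$$

a contradiction. □

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is an $n_0$ such that the following holds whenever $n\ge n_0$ and $4\le k\le n^{1-\varepsilon}$. There is a connected graph with $n$ vertices and at most $2n$ edges for which every $k$-club relaxation of size at most $n^{3-\varepsilon}$ has violation greater than $1-\varepsilon$.*

*Proof.* Fix $t$ as in Lemma 4. By Bertrand's postulate, choose a prime $q$ with

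$$\tfrac12n^{1/(\kappa+2)}\le q\le n^{1/(\kappa+2)}. \tag{6}$$

*The graph.* Let

$$V_0=\{a_p:p\in\mathcal P\},\qquad V_{k-2}=\{v_{\ell,p}:\ell\in\Gamma,\ p\in\mathcal P\},\qquad V_k=\{b_p:p\in\mathcal P\}.$$

For all $\ell\in\Gamma$, $c\in[t]$ and $i,j\in\mathbb F_q$, add two *links* of cell $\ell$ on new vertices.

- The link $P(\ell,c,i,j)$ is a path with one vertex in each of $V_1,\dots,V_{k-3}$. Its first vertex is adjacent to every $a_p$ with $p[u_{\ell c}]=i$. Its last vertex is adjacent to every $v_{\ell,p}$ with $p[w_{\ell c}]=j$.
- The link $P'(\ell,c,i,j)$ is a single vertex of $V_{k-1}$. It is adjacent to every $b_p$ with $p[u'_{\ell c}]=i$, and to every $v_{\ell,p}$ with $p[w'_{\ell c}]=j$.

Add the spine. The graph now has $O(qN+q^2k)$ vertices and edges, where the constant depends only on $\varepsilon$. This is $o(n)$, uniformly in $k$, by (6) and because $2/(\kappa+2)<\varepsilon$. Add leaves until there are $n$ vertices. For large $n$, there are at most $2n$ edges.

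*The clubs.* Given a club input, let $K$ contain the spine, the four vertices $v_{\ell,p_\ell}$, and the links

$$P(\ell,c,i,p_\ell[w_{\ell c}])\ \text{ with }T[u_{\ell c}](i)=1,\qquad P'(\ell,c,i,p_\ell[w'_{\ell c}])\ \text{ with }T[u'_{\ell c}](i)=1.$$

Every chosen link of cell $\ell$ is adjacent to $v_{\ell,p_\ell}$. Add $a_p$ to $K$ if it is adjacent to a chosen link in both cells of some row. Add $b_p$ if it is adjacent to a chosen link in both cells of some column. Every row meets every column, so any chosen $a_p$ and $b_{p'}$ are joined by a direct path in $K$. By Lemma 3, $K$ is a $k$-club.

*The separators.* Given a separator input, let $a=a_{p_{\mathsf A}}$ and $b=b_{p_{\mathsf B}}$. Let $S$ consist of

- the first vertex of each $P(\ell,c,p_{\mathsf A}[u_{\ell c}],j)$ with $T[w_{\ell c}](j)=0$;
- each $P'(\ell,c,p_{\mathsf B}[u'_{\ell c}],j)$ with $T[w'_{\ell c}](j)=0$;
- each $v_{\ell,p}$ such that $T[w_{\ell c}](p[w_{\ell c}])=1$ for some $c$ and $T[w'_{\ell c'}](p[w'_{\ell c'}])=1$ for some $c'$.

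A direct $a,b$-path passes through some $v_{\ell,p}$, and uses links of the form $P(\ell,c,p_{\mathsf A}[u_{\ell c}],p[w_{\ell c}])$ and $P'(\ell,c',p_{\mathsf B}[u'_{\ell c'}],p[w'_{\ell c'}])$. If both links avoid $S$, then $v_{\ell,p}\in S$. By Lemma 3, $S$ is a length-$k$ $a,b$-separator.

*The matrix.* Consider a pair of inputs and its pattern. For each $(\ell,c)$, the only unprimed link that can meet $K\cap S$ is $P(\ell,c,p_{\mathsf A}[u_{\ell c}],p_\ell[w_{\ell c}])$. It contributes $u_{\ell c}(1-w_{\ell c})$ to $|K\cap S|$. Likewise, the primed links contribute $u'_{\ell c}(1-w'_{\ell c})$.

The vertex $v_{\ell,p_\ell}$ lies in $S$ exactly when $w_\ell\ne0$ and $w'_\ell\ne0$. Finally, $x^K_a=\operatorname{row}(u)$ and $x^K_b=\operatorname{col}(u')$. So the entry (2) equals (5).

If a relaxation of size $r$ has violation at most $1-\varepsilon$, then Lemma 1, Lemma 4 and Theorem 1 give

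$$r+1\ge\operatorname{rank}_+M_q(f)=\Omega\Big(\frac{n^{3-6/(\kappa+2)}}{(\log n)^{3\kappa}}\Big).$$

The constant depends only on $\varepsilon$. Since $6/(\kappa+2)<\varepsilon$, we have $r>n^{3-\varepsilon}$ for large $n$. □

**Corollary 1.** *Let $s_k(m)$ be the least integer such that every connected graph with at most $m$ edges has a strong $k$-club relaxation of at most that size. Then $s_k(m)=m^{3-o(1)}$ for every fixed $k\ge4$, whereas $s_k(m)=O(m^2)$ for $k\in\{2,3\}$.*

*Proof.* The upper bounds follow from Proposition 1 and $n\le m+1$. For the lower bound, apply Theorem 2 with $n=\lfloor m/2\rfloor$ and arbitrarily small $\varepsilon$. □

**Remark 1.** *Theorem 2 can also be read as a statement about LP bounds. On its graphs, every relaxation of size at most $n^{3-\varepsilon}$ has value greater than $2-\varepsilon$ for some objective $x_a+x_b-x(S)$. For the same objective, the integer optimum and the cut-like LP bound both equal 1.*

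### 4.3 The case $k=3$

By Proposition 1, a nearly cubic bound for $k=3$ requires a superlinear number of edges. There is also no room for a middle vertex between two links, so we use a different function.

Group $\ell$ now has exactly $\kappa$ bits $w_{\ell1},\dots,w_{\ell\kappa}$. Let $s_\ell\in\{0,1\}$ be their parity, and let $|u_\ell|$ be the number of ones in $u_\ell$. Define

$$f=\sum_\ell\big(s_\ell|u_\ell|+(1-s_\ell)|u'_\ell|\big)+2-\varepsilon-\operatorname{row}(u)-\operatorname{col}(u'). \tag{7}$$

As before, $f$ is nonnegative because every row meets every column.

**Lemma 5.** *The function (7) is wide for some $t$.*

*Proof.* Suppose that for every $t$ we can write $f=\sum_Dg^t_D$ as in the proof of Lemma 4.

Fix $\lambda,\mu\in\mathbb Z_{\ge0}^\Gamma$ and $s\in\{0,1\}^\Gamma$. For large $t$, set each $u_{\ell c}$ to 1 with probability $\lambda_\ell/t$, and each $u'_{\ell c}$ to 1 with probability $\mu_\ell/t$. Draw $w_\ell$ uniformly among the strings of parity $s_\ell$. Make all these choices independently. As $t\to\infty$, the expectation of $f$ tends to

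$$\Phi(\lambda,\mu,s)=\sum_\ell\big(s_\ell\lambda_\ell+(1-s_\ell)\mu_\ell\big)+2-\varepsilon-R(\lambda)-C(\mu),$$

where $R(\lambda)$ and $C(\mu)$ are the limiting expectations of $\operatorname{row}(u)$ and $\operatorname{col}(u')$.

The expectations of the $g^t_D$ are bounded at each of the countably many points $(\lambda,\mu,s)$. By a diagonal argument, they converge pointwise along a subsequence to functions $G_D\ge0$ with $\sum_DG_D=\Phi$.

For a row $\alpha$ and a column $\beta$, abbreviate $G(y\mathbf 1_\alpha,y'\mathbf 1_\beta,s)$ to $G(y,y',s)$, where $y,y'$ are nonnegative integers. Then:

1. If $\ell\notin D$, then $G_D$ does not depend on $s_\ell$.
2. If $\mathsf A\notin D$, then $G_D(y,y',s)$ is a polynomial in $y$.
3. If $\mathsf B\notin D$, then $G_D(y,y',s)$ is a polynomial in $y'$.

The first property holds because any $\kappa-1$ bits of $w_\ell$ are uniform under either parity. The other two hold before taking limits, with degree less than $\kappa$, and pass to the limit by interpolation. We will repeatedly use the fact that a polynomial bounded on the nonnegative integers is constant.

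Let $s^\alpha=\mathbf 1_{\Gamma\setminus\alpha}$ and $s^\beta=\mathbf 1_\beta$. Since $|\alpha\cap\beta|=1$,

$$\Phi(y,y',s^\alpha)\le y'+2,\qquad\Phi(y,y',s^\beta)\le y+2. \tag{8}$$

It follows that

$$G_D(y,y',s^\alpha)\text{ is constant in }y\text{ if }\mathsf A\notin D,\qquad G_D(y,y',s^\beta)\text{ is constant in }y'\text{ if }\mathsf B\notin D. \tag{9}$$

Let $H=G_{\{\mathsf A,\mathsf B\}}$, which does not depend on $s$. Define the mixed difference

$$\Delta G(y,y')=G(y,y',s^\alpha)-G(y,0,s^\alpha)-G(0,y',s^\alpha)+G(0,0,s^\alpha).$$

We claim that $\Delta H=0$. The formula for $\Phi$ gives $\Delta\Phi=0$. If $\mathsf A\notin D$, then $\Delta G_D=0$ by (9). If $\mathsf B\notin D$, then $\Delta G_D$ is a polynomial in $y'$. Hence, for fixed $y$, the remaining summand $\Delta H$ is a polynomial in $y'$. It is bounded, by the second inequality in (8), and it vanishes at $y'=0$. This proves the claim.

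Choose $y$ so large that $(1-e^{-y})^2>1-\varepsilon/2$. Let $\Lambda(G)$ be the average over $\alpha$ and $\beta$ of

$$G(y,0,s^\alpha)-G(0,0,s^\alpha)+G(0,y,s^\beta). \tag{10}$$

We have $R(0)=C(0)=0$ and $R(y\mathbf 1_\alpha)=C(y\mathbf 1_\beta)=(1-e^{-y})^2$. Therefore

$$\Lambda(\Phi)=2-\varepsilon-2(1-e^{-y})^2<0.$$

On the other hand, $\Lambda(G_D)\ge0$ for every $D$.

- If $\mathsf A\notin D$, the first two summands of (10) cancel by (9).
- If $D=\{\mathsf A,\mathsf B\}$, then (10) equals $H(y,y)\ge0$, because $\Delta H=0$.
- If $D=\{\mathsf A,\ell\}$, the last summand equals $G_D(0,0,s^\beta)$ by (9). The function $G_D$ depends on $s$ only through $s_\ell$, and both $s^\alpha_\ell$ and $s^\beta_\ell$ are uniform bits under the averaging. So the last two summands cancel on average.

This contradicts $\sum_DG_D=\Phi$. □

**Theorem 3.** *For every $\varepsilon\in(0,1)$ and all large $n$, there is a connected graph with $n$ vertices for which every 3-club relaxation of size at most $n^{3-\varepsilon}$ has violation greater than $1-\varepsilon$.*

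*Proof.* Fix $t$ as in Lemma 5 and $q$ as in (6). Let $V_0=\{a_p:p\in\mathcal P\}$ and $V_3=\{b_p:p\in\mathcal P\}$.

For each $(\ell,p)\in\Gamma\times\mathcal P$, create a complete bipartite *block*. Its sides are the vertices $h(\ell,p,c,i)\in V_1$ and the vertices $h'(\ell,p,c,i)\in V_2$, for $c\in[t]$ and $i\in\mathbb F_q$. Join $a_{p'}$ to $h(\ell,p,c,i)$ when $p'[u_{\ell c}]=i$. Join $b_{p'}$ to $h'(\ell,p,c,i)$ when $p'[u'_{\ell c}]=i$. There are $O(qN)=o(n)$ vertices. Add the spine, and add leaves until there are $n$ vertices.

Given a club input, let $K$ contain the spine, each $h(\ell,p_\ell,c,i)$ with $T[u_{\ell c}](i)=1$, and each $h'(\ell,p_\ell,c,i)$ with $T[u'_{\ell c}](i)=1$. Add $a_p$ if it has a chosen neighbor in the block $(\ell,p_\ell)$ for both cells $\ell$ of some row. Add $b_p$ if the same holds for some column. By Lemma 3, $K$ is a 3-club.

Given a separator input, let $a=a_{p_{\mathsf A}}$ and $b=b_{p_{\mathsf B}}$. For each block $(\ell,p)$, consider the sum $\sum_{c\in[\kappa]}T[w_{\ell c}](p[w_{\ell c}])$. If it is odd, put the neighbors of $a$ in that block into $S$. Otherwise, put the neighbors of $b$ in that block into $S$. By Lemma 3, $S$ is a length-3 $a,b$-separator.

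Only the four blocks $(\ell,p_\ell)$ can meet $K$, and each contributes $s_\ell|u_\ell|+(1-s_\ell)|u'_\ell|$ to $|K\cap S|$. Also, $x^K_a=\operatorname{row}(u)$ and $x^K_b=\operatorname{col}(u')$. So (2) equals (7). The final calculation in the proof of Theorem 2 now applies, with Lemma 5 in place of Lemma 4. □

## 5 Conclusion

For fixed $k\ge4$ and hop-based distances, one flow per pair of vertices is essentially the smallest way to match the cut-like formulation on worst-case sparse graphs. In particular, on the graphs of Theorem 2, the recursive formulation and the path-like formulation for $k=4$ cannot be made strong by adding $n^{3-\Omega(1)}$ inequalities, even with new variables. This gives a theoretical reason to generate the inequalities (1) only as needed, as Salemi and Buchanan do.

The results have limits. They are asymptotic, with large constants, and they apply to linear relaxations. They measure strength by feasible regions, or by objectives with coefficients in $\{0,\pm1\}$. No such statement can hold for the cardinality objective alone, since a relaxation that depends arbitrarily on $G$ could include the optimal value as a constraint.

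We have not determined the exponent for dense graphs. As a function of $n$ alone, it lies between 3 and 4 for each fixed $k\ge3$. When $k=3$, the constraints for one pair come from the vertex covers of a bipartite graph. By the technique of Martin (1991), an exponent above 3 would therefore imply a polynomially superlinear lower bound for bipartite stable set polytopes, whose extension complexity was studied by Aprile et al. (2017).
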